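# Sparsest Faithful Inversion of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The NaMI algorithm of Webb et al. (2018) inverts a Bayesian network so that the inverse is faithful to the model and no single edge of it can be deleted. This guarantee is local. On models with $n$ variables and treewidth two, the output can have $\Omega(n)$ times more edges than necessary. We give a global guarantee. If the moral graph has treewidth less than $k$, a faithful inverse with the fewest possible edges can be computed in time $n^{O(k^2)}$, even though that inverse may have unbounded in-degree. Without a restriction on the model the problem is NP-hard. The proof shows that the parent sets of an optimal inverse shrink geometrically with depth until they have size $O(k)$. It also solves minimum fill-in in time $n^{O(k)}$. For models of any treewidth, we show that changing one line of NaMI makes its output inclusion-optimal among natural inverses of the same type.

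## 1 Introduction

Amortized inference trains one network $q(\mathbf z\mid\mathbf x)$ to approximate the posterior of a generative model for every value of the data. When the model is a Bayesian network (BN), the factorization of $q$ is a second directed graph, called an inverse (Stuhlmüller et al., 2013; Paige and Wood, 2016). A missing edge can put the true posterior out of reach, and each extra edge is another input that some factor must process. One therefore wants an inverse that is faithful to the model and as sparse as possible.

Webb et al. (2018) construct inverses by simulating variable elimination. Their main theorem states that the output of their algorithm, NaMI, is faithful, natural and minimal. Natural means that the model's sampling order is kept or reversed. Minimal means that deleting any one edge destroys faithfulness. As they point out, this is only a local optimum, and the number of edges depends on the elimination ordering.

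Other work leaves the choice of ordering unresolved. Peña (2011) computes the minimal I-map for a prescribed ordering. Van Oostrum et al. (2022) give necessary conditions and sufficient conditions for faithfulness, and suggest looking for an algorithm that finds an optimal inversion. Habermann et al. (2026) choose an inverse of a multilevel model by enumerating the orderings of a small template graph.

Choosing the ordering is a relative of the NP-hard minimum fill-in problem (Yannakakis, 1981). Exact algorithms for that problem are efficient when the fill is small (Fomin and Villanger, 2013) or when there are few minimal separators (Bouchitté and Todinca, 2001). In inversion the observed variables act as one large clique, and both conditions can fail even for tree-structured models.

In this paper we compute a sparsest faithful inverse in polynomial time for all models of bounded treewidth. These include trees, polytrees of bounded in-degree, and dynamic BNs with a bounded number of variables per time slice.

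The algorithm draws on three earlier ideas. Our exchange argument adapts the use of Menger's theorem in the construction of lean tree decompositions (Thomas, 1990; Bellenbaum and Diestel, 2002). The lower part of the inverse is found by a recursion over connected sets with small boundary, as in Arnborg et al. (1987). The upper part is found by a dynamic program of the kind used for vertex rankings and treedepth (Bodlaender et al., 1998; Reidl et al., 2014). The closest precedent is Berendsohn (2024), who uses a logarithmic height bound to find optimal search trees on graphs of bounded treewidth in pseudo-polynomial time. That objective is a weighted sum of depths. Ours also counts fill between latent variables, and its optimal trees can have linear height.

Our contributions are:

i) a bound on the parent sets produced by every optimal elimination ordering;

ii) an exact algorithm for the sparsest faithful inverse, polynomial for each fixed treewidth; and

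iii) for any treewidth, a selection rule that keeps NaMI's output natural and strengthens minimality to inclusion-optimality.

## 2 Method

The standard facts we use are stated in Appendix A, and the proofs are in Appendix B.

### 2.1 General idea

Let $\mathcal G$ be a BN structure on $n\ge2$ variables, with observed set $X$. Write $\mathcal I(\mathcal K)$ for the set of d-separation statements of a directed acyclic graph (DAG) $\mathcal K$.

**Definition 1.** An *inverse* is a DAG $\mathcal H$ on the variables of $\mathcal G$ with no edge into $X$. Let $\mathcal H^+$ be $\mathcal H$ together with a complete DAG on $X$. The inverse is *faithful* if $\mathcal I(\mathcal H^+)\subseteq\mathcal I(\mathcal G)$.

We complete $X$ because an inference network asserts nothing about the distribution of the data.

**Definition 2.** A faithful inverse $\mathcal H$ is

- *minimal* if deleting any edge makes it unfaithful;
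- *inclusion-optimal* in a class of inverses if no faithful $\mathcal H'$ in the class has $\mathcal I(\mathcal H'^+)\supsetneq\mathcal I(\mathcal H^+)$;
- *sparsest* if no faithful inverse has fewer edges.

The second notion follows Chickering and Meek (2002). By fact (A3), a sparsest inverse is inclusion-optimal among all inverses, and is therefore minimal.

**Definition 3.** An inverse is *order-reversing* if it contains the reversal of every edge of $\mathcal G$ between latent variables. It is *order-preserving* if it contains every such edge unchanged. It is *natural* if it is of one of these two types.

These are the types produced by NaMI's topological and reverse topological modes. For faithful inverses of models in which no latent has an observed parent, this is the naturalness condition of Webb et al. applied to the latent variables.

A latent variable is *barren* if it has no observed descendant. Let $Z$ be the set of latents that are not barren. Let $\mathcal M$ be the moral graph of $\mathcal G[X\cup Z]$ with all edges inside $X$ removed. Throughout,
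$$k=\operatorname{treewidth}(\mathcal M)+1,$$
and $N(C)$ denotes the set of vertices outside $C$ that have an $\mathcal M$-neighbour in $C$. Since $\mathcal M$ is a subgraph of the moral graph of $\mathcal G$, its treewidth is at most that of the model.

Let $\sigma$ be an elimination ordering of $Z$. Let $C_\sigma(v)$ be the component containing $v$ in the subgraph of $\mathcal M$ induced by $v$ and the variables eliminated before it. Define
$$P_\sigma(v)=N(C_\sigma(v)),\qquad \operatorname{cost}(\sigma)=\sum_{v\in Z}|P_\sigma(v)| .$$
The inverse $\mathcal H_\sigma$ gives each $v\in Z$ the parents $P_\sigma(v)$, and gives each barren variable its parents in $\mathcal G$. When no variable is barren, this is the graph that NaMI builds from $\sigma$.

**Lemma 1.** (a) Every $\mathcal H_\sigma$ is a faithful inverse.

(b) Let $\mathcal H$ be a faithful inverse. Take a topological ordering of $\mathcal H^+$ that starts with $X$, and let $\sigma$ be its reverse, restricted to $Z$. Then the skeleton of $\mathcal H$ contains that of $\mathcal H_\sigma$.

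So it suffices to find an ordering of least cost. We call such an ordering *optimal*.

### 2.2 Obtaining a sparsest faithful inverse

Consider a hidden Markov model with states $z_1\to\dots\to z_7$ and emissions $z_i\to x_i$. Either mode of NaMI sweeps along the chain and produces $34$ edges. The ordering below produces $25$.

| Eliminated $v$ | $C_\sigma(v)$ | Parents $P_\sigma(v)$ |
|---|---|---|
| $z_1$ | $z_1$ | $x_1,z_2$ |
| $z_3$ | $z_3$ | $x_3,z_2,z_4$ |
| $z_5$ | $z_5$ | $x_5,z_4,z_6$ |
| $z_7$ | $z_7$ | $x_7,z_6$ |
| $z_2$ | $z_1,z_2,z_3$ | $x_1,x_2,x_3,z_4$ |
| $z_6$ | $z_5,z_6,z_7$ | $x_5,x_6,x_7,z_4$ |
| $z_4$ | $z_1,\dots,z_7$ | $x_1,\dots,x_7$ |

In general the sets $C_\sigma(v)$ are the subtrees of a rooted forest on $Z$, the *elimination forest*. The *depth* $d(v)$ is the number of proper ancestors of $v$ in this forest. In the example, large parent sets occur only near the root. Our key lemma says that this holds for every optimal ordering.

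**Lemma 2.** If $\sigma$ is optimal, then every $v\in Z$ satisfies
$$|P_\sigma(v)|\le 21k+|X|\cdot2^{-\lfloor d(v)/(7k)\rfloor}.$$

Put $h=7k\lceil\log_2(|X|+1)\rceil$, and call a nonempty connected set $C\subseteq Z$ *small* if $|N(C)|\le21k$. The word refers to the boundary; the set itself may be large. By Lemma 2, every subtree rooted at depth at least $h$ is small. An optimal forest thus has a shallow upper part, where parent sets may be large, and a lower part of arbitrary depth, where they are bounded. We treat the two parts in turn.

**Step 1: the lower part.** For the small sets, in order of increasing size, compute
$$\operatorname{val}(C)=|N(C)|+\min_{v\in C}\ \sum_{D\text{ a component of }\mathcal M[C\setminus\{v\}]}\operatorname{val}(D),\tag{1}$$
with $\operatorname{val}(D)=\infty$ when $D$ is not small. Here $v$ is the last variable of $C$ to be eliminated. By induction, $\operatorname{val}(C)$ is the least cost of eliminating $C$ ahead of its neighbours with all subtrees small.

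**Step 2: the upper part.** Label each latent with its level $1,\dots,h$, or with $h+1$ if it lies lower. For $i\le h$, each component of the latents with label at least $i$ may contain at most one vertex labelled $i$, and is charged the size of its boundary. Each component of the latents labelled $h+1$ is charged its value from Step 1. Appendix B.4 minimizes the total charge over a tree decomposition. Each bag needs one bit per level and vertex, and $2^{kh}=n^{O(k^2)}$.

> **Algorithm 1: Sparsest inversion**
>
> 1. Find the barren variables, build $\mathcal M$, and compute a tree decomposition with bags of size at most $k$.
> 2. Compute $\operatorname{val}(C)$ for every small set $C$ by (1).
> 3. Compute labels by the dynamic program of Appendix B.4.
> 4. Let $\sigma$ begin with the components labelled $h+1$, each ordered as in (1), and continue with the rest of $Z$ by decreasing label.
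> 5. Return $\mathcal H_\sigma$.

**Theorem 1.** For every BN structure and observed set, Algorithm 1 returns a sparsest faithful inverse in time $n^{O(k^2)}$. A sparsest faithful inverse can also be found in time $n^{O(k\log n)}$.

Some restriction on the model is needed for polynomial time, because the general problem is NP-hard (Appendix B.1).

Lemma 2 and Step 1 apply to any undirected graph. Taking $X=\emptyset$ gives the following.

**Corollary 1.** Let a graph have $n$ vertices and treewidth less than $k$. Every chordal completion with the fewest edges has clique number at most $21k+1$, and one can be found in time $n^{O(k)}$.

Dereniowski and Stański (2019) showed that fill and clique number cannot always be minimized together. Corollary 1 shows that minimizing fill loses only a constant factor in clique number. We know of no earlier published algorithm for minimum fill-in that is polynomial for every fixed treewidth.

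### 2.3 Obtaining a natural inclusion-optimal inverse

A sparsest inverse need not be natural (§3.1). If naturalness is required, NaMI's guarantee can still be strengthened, with no assumption on treewidth. For unconstrained orderings, inclusion-minimal fill is classical (Rose et al., 1976). The difficulty here is to respect the precedence constraints that naturalness imposes.

We keep the procedure of Webb et al. and replace its min-fill rule. *Upstream* means "parent" in topological mode and "child" in reverse topological mode. The *frontier* consists of the unmarked latents whose upstream latents are all marked.

> **Algorithm 2: Natural inclusion-optimal inversion**
>
> 1. Fix a topological ordering $\prec$ of $\mathcal G$, whichever mode is used. Set $\mathcal J\leftarrow\mathcal M$, with all vertices unmarked.
> 2. While the frontier is nonempty:
>    - Select a frontier vertex $v$ whose $\prec$-last unmarked neighbour in $\mathcal J$ is $\prec$-earliest. Break ties by fewest unmarked neighbours.
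>    - Make the unmarked neighbours of $v$ its parents in $\mathcal H$, join them pairwise in $\mathcal J$, and mark $v$.
> 3. Return $\mathcal H$.

**Theorem 2.** Suppose no latent variable is barren. In either mode, Algorithm 2 returns an inverse that is natural, faithful, minimal, and inclusion-optimal among the natural inverses of its type.

After moralization and topological sorting, the running time is $O(nc^2\log n)$, where $c-1$ is the largest in-degree of the output.

The minimality claim for NaMI also needs a hypothesis on barren variables. If $a\to c\leftarrow b$ are all latent, its reverse topological mode returns this graph with an extra edge between $a$ and $b$, and that edge can be deleted.

## 3 Examples

We compare the guarantees on two families of models, using exact edge counts.

### 3.1 Hidden Markov models

With $T$ time steps, each type of natural inverse allows only one elimination ordering. By Lemma 1, every faithful natural inverse has at least $T(T+1)/2+T-1$ edges.

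Now bisect the chain recursively, as in §2.2. Each state gets at most two latent parents, and each observation is a parent of at most $\lceil\log_2(T+1)\rceil$ states. Algorithm 1 therefore returns $O(T\log T)$ edges.

### 3.2 A model of treewidth two

Take latents $g,w_1,\dots,w_r,v$ and observations $x_0,\dots,x_s$, with edges
$$g\to w_i\ \ (1\le i\le r),\quad w_i\to w_{i+1}\ \ (1\le i<r),\quad w_r\to x_j\ \ (1\le j\le s),\quad v\to x_j\ \ (0\le j\le s).$$
Moralization adds only the edge $w_rv$, and the treewidth is two. The ordering $w_1,\dots,w_{r-1},g,w_r,v$ has cost $2r+2s+1$.

An order-reversing inverse eliminates $g$ before all the $w_i$, which joins them pairwise. An order-preserving inverse makes $x_1,\dots,x_s$ parents of every $w_i$. For $r=s$, every faithful natural inverse thus has at least $\binom r2$ edges, while Algorithm 1 returns at most $4r+1$. The ratio is $\Omega(n)$.

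For $r=4$ and $s=1$, the example also separates Theorem 2 from minimality. In topological mode, eliminating $g$ adds three edges and eliminating $v$ adds at most two. NaMI therefore starts with $v$ and joins $w_4$ to $x_0$. Algorithm 2 uses the ordering $g,w_1,\dots,w_4,v$, and obtains the same skeleton without that edge. Neither completed inverse has an unshielded collider, so each encodes exactly the separations of its skeleton. The output of Algorithm 2 therefore encodes strictly more independencies than that of NaMI.

## 4 Discussion

For models of bounded treewidth, the local optimum of Webb et al. can be replaced by the global optimum in polynomial time. For any model without barren variables, a different selection rule gives a stronger guarantee and keeps naturalness.

Theorem 1 is a complexity result. Its exponent is large, and we make no claim about practical running times or the training of the resulting networks. Two questions remain open here: whether time $f(k)\,n^{O(1)}$ is possible, and whether the fewest edges among *natural* inverses can be found in polynomial time at bounded treewidth. Our exchange argument does not answer the second, because it postpones variables without regard to precedence.

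## A Probabilistic graphical models

### A.1 D-separation

**(A1)** For disjoint sets $A,B,S$, the set $S$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup S$ (Lauritzen et al., 1990).

**(A2)** Fix a topological ordering of a DAG $\mathcal K$. If the $\mathcal K$-parents of each vertex d-separate it in $\mathcal G$ from its other predecessors, then $\mathcal I(\mathcal K)\subseteq\mathcal I(\mathcal G)$ (Verma and Pearl, 1988).

**(A3)** If $\mathcal I(\mathcal K)\subseteq\mathcal I(\mathcal K')$, the skeleton of $\mathcal K$ contains that of $\mathcal K'$. If the skeletons are also equal, then $\mathcal I(\mathcal K)=\mathcal I(\mathcal K')$.

This follows from three facts in Verma and Pearl (1990). Two vertices are nonadjacent exactly when some set d-separates them. A common neighbour of the two is a collider between them exactly when it lies outside that set. The skeleton and the unshielded colliders determine $\mathcal I$.

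### A.2 Variable elimination

**(A4)** Eliminate $Z$ from $\mathcal M$ in the order $\sigma$, joining the remaining neighbours of each vertex as it is removed. Then $P_\sigma(v)$ is the set of remaining neighbours of $v$ at its elimination (Rose et al., 1976).

Let $F_\sigma$ be the skeleton of $\mathcal H_\sigma^+$ on $X\cup Z$. We use two consequences of (A4).

- The set $P_\sigma(v)\cup\{v\}$ is a clique of $F_\sigma$.
- Let $F\supseteq\mathcal M$ be a graph in which $X$ is a clique. Suppose that, for each $v\in Z$, the $F$-neighbours of $v$ that are observed or later in $\sigma$ form a clique. Then $F_\sigma\subseteq F$, since elimination adds only edges of $F$.

The elimination forest arises as follows. If $v$ precedes $u$, and $C_\sigma(v)$ meets or is adjacent to $C_\sigma(u)$, then $C_\sigma(v)\subseteq C_\sigma(u)$ by definition. Hence these sets are the subtrees of a rooted forest, and every latent member of $P_\sigma(v)$ is a proper ancestor of $v$.

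### A.3 Tree decompositions

A tree decomposition assigns a bag of vertices $B_p$ to each node $p$ of a tree. Every edge lies within a bag, and the bags containing any given vertex form a nonempty subtree. Treewidth less than $k$ means that there is a decomposition with bags of size at most $k$. One can then be found in time $n^{O(k)}$ (Arnborg et al., 1987). It can be taken rooted, with $O(n)$ nodes and at most two children per node.

**(A5)** The bags meeting a connected set $C$ form a subtree. If $C$ meets two neighbouring bags, it meets their intersection.

**(A6)** Suppose the treewidth is less than $k$. For every vertex set $Q$ there are $Q_1,Q_2\subseteq Q$, possibly overlapping and each of size at least $|Q|/3$, such that some set of at most $k$ vertices meets every $Q_1$–$Q_2$ path. This is the balanced separation property (Robertson and Seymour, 1986).

## B Theory

We first show that the unrestricted problem is hard, and then prove the statements of §2.

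### B.1 Inversion complexity

**Proposition 1.** Finding a sparsest faithful inverse is NP-hard, even when every edge of $\mathcal G$ goes from a latent to an observed variable.

*Proof.* We adapt the reduction of Yannakakis (1981). Given a graph with $q$ vertices and maximum degree $\Delta$, it is NP-hard to find a numbering $\sigma$ that minimizes $\sum_{uv}|\sigma(u)-\sigma(v)|$, where the sum is over edges (Garey et al., 1976).

Make the vertices latent. Add one observed child of all of them, two observed children of $u$ and $v$ for each edge $uv$, and $\Delta-\deg(v)$ observed children of $v$ alone for each vertex $v$.

The latents form a clique in $\mathcal M$. So $\mathcal H_\sigma$ has $\binom q2$ edges between latents, and an observation $x$ is a parent of $q+1-f(x)$ latents, where $f(x)$ is the first position of a $\mathcal G$-parent of $x$. Since $2\min(a,b)=a+b-|a-b|$,
$$\sum_x f(x)=1+\Delta\binom{q+1}2-\sum_{uv}|\sigma(u)-\sigma(v)|.$$
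Thus $\operatorname{cost}(\sigma)$ is a constant plus the objective of the numbering problem. By Lemma 1, a sparsest inverse yields an optimal $\sigma$. ∎

### B.2 Proof of Lemma 1

(a) List $X$, then $Z$ in the reverse of $\sigma$, then the barren variables in a topological ordering of $\mathcal G$. This is a topological ordering of $\mathcal H_\sigma^+$. We check the condition in (A2).

It is vacuous for observed variables. The descendants of a barren variable are barren and come later in the list, so for barren variables the condition is the local Markov property of $\mathcal G$.

For $v\in Z$, all predecessors lie in $(X\cup Z)\setminus C_\sigma(v)$. Hence $N(C_\sigma(v))$ separates $v$ from its other predecessors in the moral graph of the ancestral set $X\cup Z$. It also does so in the moral graph of any smaller ancestral set containing these vertices, and (A1) applies.

(b) The edges of $\mathcal H_\sigma$ into barren variables are edges of $\mathcal G$. By (A3), their ends are adjacent in $\mathcal H$.

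Now let $v\in Z$ and $u\in P_\sigma(v)$. Let $R$ be the set of predecessors of $v$ in the chosen topological ordering. Then $X\cup\{u\}\subseteq R$, and $R$ is disjoint from $C_\sigma(v)$.

Suppose $u$ is not a parent of $v$ in $\mathcal H$. Then $R\setminus\{u\}$ d-separates $u$ from $v$ in $\mathcal H^+$, and hence in $\mathcal G$. But the ancestral closure of $R$ contains $X\cup Z$, and $\mathcal M$ has a path from $v$ to $u$ inside $C_\sigma(v)\cup\{u\}$. This contradicts (A1). ∎

### B.3 Proof of Lemma 2

Write $C(\cdot)$ and $P(\cdot)$ for the sets defined by the optimal ordering $\sigma$. We show that if $u$ is the ancestor $7k$ levels above $v$, then
$$|P(v)|-21k\le\tfrac12\bigl(|P(u)|-21k\bigr).\tag{2}$$
This suffices. A vertex of depth less than $7k$ has at most $|X|+7k$ parents, and induction using (2) gives the stated bound.

Let $Q=P(u)\cap P(v)$. The forest path from $u$ to $v$ has $7k+1$ vertices. Each vertex $w$ on it satisfies $C(v)\subseteq C(w)\subseteq C(u)$, and so $Q\subseteq P(w)$. We will show that a large $Q$ permits a cheaper ordering.

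*The separator.* Take $Q_1,Q_2$ from (A6), and let $S$ be a smallest set meeting every $Q_1$–$Q_2$ path in $\mathcal M$. Then $|S|\le k$. By Menger's theorem there are vertex-disjoint $Q_1$–$Q_2$ paths $L_s$, one for each $s\in S$, with $L_s\cap S=\{s\}$.

Let $V_1$ be the union of the components of $\mathcal M-S$ that meet $Q_1$, and let $V_2$ be the union of the others. Then $Q_j\setminus S\subseteq V_j$ for $j=1,2$. The part of $L_s$ before $s$ lies in $V_1$, and the part after $s$ lies in $V_2$.

*The new ordering.* Within the initial segment of $\sigma$ that ends at $u$, move the vertices of $S\cap C(u)$ to the end. Write $C'(\cdot)$ and $P'(\cdot)$ for the sets defined by this ordering. We compare parent sets in three cases.

**Case 1: $w\notin C(u)$.** If $w$ is later than $u$, the set of vertices eliminated before it is unchanged. If $w$ is earlier, it lies in a component of the initial segment other than $C(u)$. In both cases $P'(w)=P(w)$.

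**Case 2: $w\in S\cap C(u)$.** Here $C'(w)\subseteq C(u)$, and the vertices of $C(u)$ that follow $w$ belong to $S$. So $P'(w)\subseteq P(u)\cup S$. Together, these vertices increase the cost by at most $k(|P(u)|+k)$.

**Case 3: $w\in C(u)\setminus S$.** Suppose $w\in V_1$; the argument for $V_2$ is the same with the indices exchanged. The set $C'(w)$ is the component of $w$ in $\mathcal M[C(w)\setminus S]$. Therefore $C'(w)\subseteq V_1$ and $P'(w)\subseteq V_1\cup S$.

Define a map $\varphi:P'(w)\to P(w)$ as follows.

- If $y\notin C(w)$, then $y\in P(w)$. Put $\varphi(y)=y$.
- If $y\in C(w)$, then $y\in S$, since otherwise it would belong to $C'(w)$. Follow $L_y$ from $y$ towards $Q_2$. The path ends in $P(u)$, which is disjoint from $C(w)$. Let $\varphi(y)$ be the first vertex reached outside $C(w)$. It lies in $P(w)\cap V_2$.

Images of the first kind avoid $V_2$, and images of the second kind lie on disjoint paths. So $\varphi$ is injective, and $|P'(w)|\le|P(w)|$.

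Suppose further that $w$ is on the forest path from $u$ to $v$. Then $Q_2\setminus S\subseteq P(w)\cap V_2$, and the image of $\varphi$ contains at most $|S\cap C(w)|$ vertices of $V_2$. As $S\cap Q_2$ and $S\cap C(w)$ are disjoint,
$$|P(w)|-|P'(w)|\ \ge\ |Q_2\setminus S|-|S\cap C(w)|\ \ge\ |Q|/3-k .$$

*Comparing costs.* At least $6k$ vertices of the forest path lie outside $S$, and no vertex outside $S$ has a larger parent set than before. Optimality of $\sigma$ gives
$$6k\,\bigl(|Q|/3-k\bigr)\le k\,\bigl(|P(u)|+k\bigr),$$
an inequality that is trivial if its left side is negative. Hence $|Q|\le|P(u)|/2+7k/2$.

Every member of $P(v)\setminus Q$ lies in $C(u)$ and is a proper ancestor of $v$. There are at most $7k$ such vertices. So $|P(v)|\le|P(u)|/2+21k/2$, which is (2). ∎

### B.4 The dynamic program

Fix a rooted tree decomposition of $\mathcal M$ as in §A.3. The *top node* of a vertex is the node nearest the root whose bag contains it.

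**States.** A state at node $p$ has four parts.

1. A label $\lambda(u)\in\{0,\dots,h+1\}$ for each $u\in B_p$, equal to $0$ exactly when $u$ is observed. Vertices labelled $h+1$ are called *deep*.

2. For each deep $u\in B_p$, a small set $D(u)\ni u$ of finite value. For each neighbour $w\in B_p$ of $u$, we require that $w\in D(u)$ if and only if $w$ is deep, and that $D(w)=D(u)$ in that case.

3. A symmetric function $\mu:B_p\times B_p\to\{0,\dots,h+1\}$. It takes the value $h+1$ on equal or adjacent pairs, and satisfies
$$\mu(u,w)\ge\min\{\mu(u,v),\lambda(v),\mu(v,w)\}\qquad(u,v,w\in B_p).\tag{3}$$
For $1\le i\le h$, condition (3) makes "$\mu(u,w)\ge i$" an equivalence relation on the vertices of $B_p$ with label at least $i$. Its classes are the *$i$-classes* at $p$. A vertex $u\in B_p$ with $\lambda(u)<i$ *touches* an $i$-class $K$ if $\mu(u,w)\ge i$ for some $w\in K$. By (3), this then holds for all $w\in K$.

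4. A counter $c_p(i,K)\in\{0,1\}$ for each $1\le i\le h$ and each $i$-class $K$.

**Validity.** An assignment of states to all nodes is *valid* if two conditions hold.

- Neighbouring nodes agree on $\lambda$, $D$ and $\mu$ for the vertices their bags share.
- Each counter satisfies
$$c_p(i,K)=\bigl|\{v\in K:\lambda(v)=i,\ v\text{ has top node }p\}\bigr|+\sum_{(p',K')}c_{p'}(i,K'),\tag{4}$$
where $p'$ ranges over the children of $p$, and $K'$ over the $i$-classes at $p'$ that meet $K$.

**Price.** Node $p$ pays one unit for each triple $(i,K,u)$ in which $u$ touches the $i$-class $K$ at $p$, unless $p$ has a parent whose bag both contains $u$ and meets $K$. It also pays $\operatorname{val}(D(u))$ for each deep $u$ that has top node $p$ and is the first member of $D(u)$ in a fixed numbering of $Z$. The *price* of an assignment is the total paid.

**Lemma 3.** For every valid assignment, the ordering in Line 4 of Algorithm 1 has cost at most the price.

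*Proof.* Agreement between neighbouring nodes makes $\lambda$ and $D$ globally defined.

Every edge lies in a bag and $D(u)$ is connected. Part 2 of the state therefore forces $D(u)$ to be the component of $u$ among the deep vertices. These components are pairwise nonadjacent and are eliminated first. Each contributes its value to the cost, and that value is paid once.

Now fix $1\le i\le h$, and let $Z_i=\{v:\lambda(v)\ge i\}$. Link an $i$-class at a node to an $i$-class at the parent node when they intersect. By agreement, each class is linked to at most one class at the parent. The links thus form a rooted forest. Call the union of the classes in one of its trees a *group*. Groups have three properties.

- *They partition $Z_i$, and adjacent vertices of $Z_i$ lie in the same group.* The bags containing a vertex form a subtree, so all classes containing it lie in one tree. Adjacent vertices share a bag and have $\mu=h+1$ there.

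- *Each group has at most one vertex labelled $i$.* By (4), the counter at the root of its tree counts those vertices.

- *A separate unit is paid for each group and each vertex $u\notin Z_i$ adjacent to it.* In a bag containing an edge from $u$ to the group, $u$ touches a class of the group. Follow links upwards for as long as the parent bag contains $u$ and meets the current class. By agreement, $u$ touches each class reached. A unit is paid where this process stops.

Let $\lambda(v)=i$. Since labels are eliminated in decreasing order, $C_\sigma(v)$ is a connected subset of $Z_i$. It therefore lies in the group of $v$. Each $u\in P_\sigma(v)$ is observed or later than $v$, so $\lambda(u)\le i$. Equality would put a second vertex labelled $i$ in that group. Thus $u\notin Z_i$, and $u$ is adjacent to the group.

Distinct vertices labelled $i$ lie in distinct groups. So the units paid at level $i$ cover all their parents. Summing over $i$ proves the lemma. ∎

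**Lemma 4.** Some valid assignment has price at most the optimal cost.

*Proof.* Let $\sigma$ be optimal. Put $\lambda(v)=\min\{d(v)+1,h+1\}$ on $Z$, and $\lambda=0$ on $X$. For $1\le i\le h+1$, the components of $\mathcal M[Z_i]$ are the sets $C_\sigma(v)$ with $d(v)=i-1$.

For deep $u$, let $D(u)$ be its component in $\mathcal M[Z_{h+1}]$. If $d(w)\ge h$, then $|X|\,2^{-\lfloor d(w)/(7k)\rfloor}<1$, so $C_\sigma(w)$ is small by Lemma 2. Hence $D(u)$ is small, and
$$\operatorname{val}(D(u))\le\sum_{w\in D(u)}|P_\sigma(w)|.\tag{5}$$

Let $\mu(u,w)$ be the maximum, over $u$–$w$ paths in $\mathcal M$, of the least label of an interior vertex. A path without interior vertices counts as $h+1$, and $\mu(u,w)=0$ if there is no path. Concatenating paths gives (3).

With this choice, the $i$-classes at $p$ are the nonempty sets $C\cap B_p$, where $C$ is a component of $\mathcal M[Z_i]$. A vertex of $B_p$ touches $C\cap B_p$ exactly when it belongs to $N(C)$.

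Define the counters by (4). Each one counts distinct vertices labelled $i$ in a single component of $\mathcal M[Z_i]$, and that component has only one. So the counters lie in $\{0,1\}$, and the assignment is valid.

Fix $i\le h$, a component $C$ of $\mathcal M[Z_i]$, and $u\in N(C)$. By (A5), the nodes whose bags contain $u$ and meet $C$ form a subtree, and only the root of this subtree pays for the pair $(C,u)$ at level $i$. The units paid therefore total at most $\sum_{d(v)<h}|P_\sigma(v)|$. Adding (5) over the deep components proves the lemma. ∎

### B.5 Proof of correctness of Algorithm 1

*Proof of Theorem 1.* Line 3 computes a valid assignment of least price. By Lemmas 3 and 4, Line 4 gives an optimal ordering. By Lemma 1, the output is a sparsest faithful inverse.

A small set $C$ is a component of $\mathcal M[Z\setminus N(C)]$. There are therefore at most $(n+1)^{21k+1}$ small sets. They can be listed, and (1) evaluated, in time $n^{O(k)}$.

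Since $h=O(k\log n)$ and $k\le n$, the number of states at a node is at most
$$(h+2)^{k+k^2}\,(n+1)^{(21k+1)k}\,2^{kh}=n^{O(k^2)}.$$
The validity conditions involve only a node and its at most two children. The payment at a node depends only on its own state and the fixed bags. Working upwards from the leaves, we store for each node and state the least price of a valid assignment to its subtree, trying all choices of states for the children. Backtracking recovers a least-price assignment. The total time is $n^{O(k^2)}$.

For the second time bound, let $\sigma$ be optimal. A vertex of depth less than $h$ has fewer than $h$ latent parents, and every other vertex of $Z$ has at most $21k$ parents. So every $C_\sigma(v)$ has at most $\max\{h,21k\}$ latent neighbours. There are $n^{O(k\log n)}$ connected sets with this property, and they can be listed as above. Evaluate (1) over these sets in place of the small sets. The minimizing choices for the components of $\mathcal M[Z]$ give an optimal ordering. ∎

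*Proof of Corollary 1.* The proof of Lemma 2 does not use that $\mathcal M$ is a moral graph. Apply it to the given graph with $X=\emptyset$. Each $F_\sigma$ is a chordal completion with $\operatorname{cost}(\sigma)$ edges.

A completion $F$ with the fewest edges has a perfect elimination ordering $\sigma$, and $F_\sigma\subseteq F$ by (A4). Hence $F=F_\sigma$ and $\sigma$ is optimal. Lemma 2 gives $|P_\sigma(v)|\le21k$ for all $v$, which bounds the clique number by $21k+1$. All subtrees are then small, so (1) alone finds an optimum. ∎

### B.6 Proof of correctness of Algorithm 2

Assume that no variable is barren. For nonempty $C\subseteq Z$, let $\ell(C)$ be the $\prec$-last vertex of $C\cup N(C)$. Clearly $C\subseteq C'$ implies $\ell(C)\preceq\ell(C')$.

**Lemma 5.** The vertex $\ell(C)$ lies in $N(C)$ and has a $\mathcal G$-parent in $C$. If $C$ and $C'$ are disjoint and nonadjacent, then $\ell(C)\ne\ell(C')$.

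*Proof.* Every member of $C$ has a child, and precedes it. A vertex of $N(C)$ that is not a child of a member of $C$ is a parent of one, or shares a child with one. In each case it precedes some child of a member of $C$. So $\ell(C)$ is the last such child, and it is not in $C$. If $\ell(C)=\ell(C')$, moralization joins a vertex of $C$ to a vertex of $C'$. ∎

Call an ordering *admissible* if every latent comes after its upstream latents. Let $\sigma$ be the ordering chosen by Algorithm 2. It is admissible, and by (A4) the output is $\mathcal H_\sigma$.

**Lemma 6.** If $\tau$ is admissible and $F_\tau\subseteq F_\sigma$, then $F_\tau=F_\sigma$.

*Proof.* Suppose $\tau$ and $\sigma$ agree on an initial segment $E$, and let $v$ be the next vertex of $\sigma$. For a latent $u\notin E$, let $C(u)$ be its component in $\mathcal M[E\cup\{u\}]$, and let $P(u)=N(C(u))$. By (A4) and Lemma 5, the vertex $v$ minimizes the pair $(\ell(C(u)),|P(u)|)$ lexicographically over the frontier.

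We claim that $P(v)$ is a clique in $F_\tau$. Let $a$ be the first latent of $P(v)\cup\{v\}$ in $\tau$, and let $A=C_\tau(a)$. The set $N(A)\cup\{a\}$ is a clique in $F_\tau$. If $a=v$, then $A=C(v)$ and the claim holds.

Suppose $a\ne v$. A path with interior in $E$ joins $a$ to $v$, so $v\in N(A)$. The clique $N(A)\cup\{a\}$ thus contains $v$, and it avoids $E$. Since $F_\tau\subseteq F_\sigma$,
$$N(A)\cup\{a\}\subseteq P(v)\cup\{v\}.\tag{6}$$

We next show that $A\subseteq E\cup\{a\}$. If not, let $u$ be the first vertex of $A\setminus(E\cup\{a\})$ in $\tau$. Its upstream latents are adjacent to it and earlier in $\tau$. They therefore lie in $A\setminus\{a\}$, and hence in $E$. So $u$ is in the frontier.

Let $K$ be the component of $u$ in $\mathcal M[A\setminus\{a\}]$. It contains $C(u)$. By the choice of $a$, the set $K$ avoids $P(v)=N(C(v))$. As $K$ is connected and $u\notin C(v)$, it is disjoint from $C(v)$ and nonadjacent to it.

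Also $N(K)\subseteq N(A)\cup\{a\}$, so (6) gives $\ell(K)\preceq\ell(C(v))$. Lemma 5 makes this inequality strict. Then $\ell(C(u))\prec\ell(C(v))$, contrary to the choice of $v$.

Thus $A\subseteq E\cup\{a\}$. It follows that $A=C(a)$ and that $a$ is in the frontier. By (6), $\ell(C(a))\preceq\ell(C(v))$. The choice of $v$ forces equality, and then $|P(a)|\ge|P(v)|$. So (6) is an equality, which proves the claim.

Now move $v$ forward in $\tau$ to the position just after $E$, giving an ordering $\tau'$. It is admissible because $v$ is in the frontier. The $F_\tau$-neighbours of $v$ outside $E$ lie in $P(v)$, so they form a clique. No other vertex gains a later neighbour. By (A4), $F_{\tau'}\subseteq F_\tau$.

The ordering $\tau'$ agrees with $\sigma$ on the longer segment $E,v$. Repeating the argument gives $F_\sigma\subseteq F_\tau$. ∎

*Proof of Theorem 2.* The inverse $\mathcal H_\sigma$ is faithful by Lemma 1, and natural because $\sigma$ is admissible.

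Let $\mathcal H'$ be a faithful inverse of the same type with $\mathcal I(\mathcal H_\sigma^+)\subseteq\mathcal I(\mathcal H'^+)$. The ordering $\tau$ obtained from $\mathcal H'$ in Lemma 1(b) is admissible. That lemma and (A3) give
$$F_\tau\subseteq\operatorname{skeleton}(\mathcal H'^+)\subseteq F_\sigma .$$
By Lemma 6 these graphs coincide, so $\mathcal I(\mathcal H'^+)=\mathcal I(\mathcal H_\sigma^+)$ by (A3). This proves inclusion-optimality.

Suppose that deleting an edge from $\mathcal H_\sigma$ left a faithful inverse. By (A3), it would retain every adjacency of $\mathcal G$ between latents, and so have the same type. It would also encode strictly more independencies, which is impossible. Hence $\mathcal H_\sigma$ is minimal. ∎

For the running time, store each latent's unmarked neighbours in a balanced search tree ordered by $\prec$, and keep the frontier in a priority queue. The graph $\mathcal M$ has at most $nc$ edges. Each elimination takes $O(c^2)$ operations on these structures, apart from frontier updates that total $O(nc)$. This gives $O(nc^2\log n)$ in all.
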